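# A Short Proof of Convergence for the Deterministic Credit Recursion of a Multi-model Estimation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Petridis and Kehagias for multi-model parameter estimation. The theorem concerns the deterministic version of their credit recursion, with the true parameter held fixed. It assumes that the switching matrix is positive, that switching is slow, and that one model fits better than the others by a prescribed margin. It concludes that the credits converge and that this model has the largest limit. We obtain convergence by writing each credit as the difference of two bounded nondecreasing sequences. The proof uses no Perron–Frobenius theory, contraction estimate or compactness argument.

*Key words:* Parameter Estimation; Multiple Models; Markovian Switching; Positive Matrices; Monotone Convergence.

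## 1 Introduction

A common way to track a changing parameter is to run several models in parallel and reward those which predict well (Lainiotis, 1971). Petridis and Kehagias (1998) designed such an algorithm for nonlinear systems with Markovian parameter switching, and supported it by a convergence theorem for a deterministic version of the credit update. Here we present a simpler proof of that theorem.

The main difficulty is to show that the credits have limits. Up to normalization, they evolve by repeated multiplication with a positive matrix. The original proof quotes the Perron–Frobenius theorem and the asymptotic expansion of the powers of this matrix (Seneta, 1981), and then passes through three lemmas. One can instead quote the convergence of the power method, but the difficulty is then contained in the quoted result. The proofs of that result known to us follow three routes (see MacCluer, 2000, for a survey of proofs of Perron's theorem).

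- The first constructs a positive eigenvector and then shows separately that it attracts the iterates.
- The second establishes a contraction in Hilbert's projective metric (Birkhoff, 1957; for a recent elementary treatment, see Kritchevski, 2025).
- The third follows the smallest and the largest componentwise ratio of consecutive iterates (Collatz, 1942; Varga, 2000). It shows that these meet, either by extracting subsequences (as in Pearson, 2010) or by proving that their gap shrinks geometrically (cf. Hopf, 1963). A further step then gives convergence of the vectors themselves.

Our argument is closest to the third route, but needs only the smallest ratio. We observe that *whenever a credit rises, this ratio rises by at least a fixed multiple of the same amount*. Since the ratio is nondecreasing and bounded, the credit converges. There is no gap to close, no eigenvector to construct beforehand, and no need to bound the iterates away from zero. The only convergence principle used is that a bounded monotone sequence of real numbers has a limit.

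It should be stressed that the smallest ratio, its monotonicity, and the device of multiplying the slack in an inequality by the matrix are classical (Collatz, 1942; Wielandt, 1950). Controlling the steps of an iteration by the increments of a bounded function is the idea behind the fixed point theorem of Caristi (1976). The short comparison which identifies the largest limit is that of Petridis and Kehagias. Our contribution is inequality (A.3) and its use as a complete proof of convergence, which we have not seen elsewhere.

## 2 The Parameter Estimation Algorithm

We recall the algorithm of Petridis and Kehagias (1998). The unknown parameter of a dynamical system takes values in $\Theta=\{\theta_1,\dots,\theta_K\}$, and one model is run for each value. Outputs are grouped in blocks of length $L$. The $t$-th observed block is $Y_t$, and its prediction by model $k$ is $Y_t^k$. The stochastic matrix $R$ contains the probabilities of parameter transitions from one block to the next. Given an error scale $\sigma>0$, the credit $\pi_t^k$ of model $k$ is updated by

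$$\pi_t^k=\frac{\left(\sum_{m}\pi_{t-1}^mR_{mk}\right)e^{-|Y_t-Y_t^k|^2/L\sigma^2}}{\sum_{l}\left(\sum_{m}\pi_{t-1}^mR_{ml}\right)e^{-|Y_t-Y_t^l|^2/L\sigma^2}}, \tag{1}$$

where all sums run from $1$ to $K$. The parameter value with the largest credit is taken as the estimate.

## 3 Convergence

Hold the true parameter at $\theta_n$. Following Petridis and Kehagias, replace the exponential factor of model $k$ in (1) by its limit as $L\to\infty$. This limit is taken to be a positive constant, which they denote by $\alpha_{kn}$ and we abbreviate to $\alpha_k$. The result is the deterministic recursion

$$p_t^k=\frac{\left(\sum_{m}p_{t-1}^mR_{mk}\right)\alpha_k}{\sum_{l}\left(\sum_{m}p_{t-1}^mR_{ml}\right)\alpha_l},\qquad t=1,2,\dots \tag{2}$$

The initial vector $p_0=[p_0^1,\dots,p_0^K]$ may be any probability vector, that is, any vector with nonnegative components adding up to one.

**Theorem 1** (Petridis & Kehagias, 1998) *Let $R$ be a $K\times K$ stochastic matrix, let $\alpha_1,\dots,\alpha_K>0$, and let $p_t^k$ be given by (2). Assume that, for some index $n$ and some $\epsilon\in(0,1)$,*

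**(A1)** *all entries of $R$ are positive;*

**(A2)** *$R_{kk}>1-\epsilon$ for all $k$, and $R_{kl}<\epsilon$ for all $k\ne l$;*

**(A3)** *$\dfrac{1+K\epsilon}{1-\epsilon}<\dfrac{\alpha_n}{\alpha_k}$ for all $k\neq n$.*

*Then all the limits $p^k=\lim_{t\to\infty}p_t^k$ exist, and $p^n>p^k$ for every $k\ne n$.*

**Proof:** See the Appendix.

**Remark 1:** The restriction $\epsilon<1$ is implicit in the original statement. For $\epsilon=1$, condition **(A3)** is undefined. For $\epsilon>1$, conditions **(A2)** and **(A3)** hold automatically, and the conclusion fails when $K=2$, $\alpha_1=\alpha_2$ and all entries of $R$ equal $1/2$.

**Remark 2:** The numbers $\alpha_k$ are arbitrary positive constants subject to **(A3)**. The theorem therefore also covers two variants mentioned in the original paper: a true parameter outside $\Theta$, and a different positive function of the prediction error in place of the exponential.

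**Remark 3:** Petridis and Kehagias also note that **(A1)** can be weakened to $R^d>0$ for some $d\ge1$. Our proof extends to this case, as shown at the end of the Appendix.

## 4 Conclusions

We have proved the convergence theorem, under its original hypotheses, from one inequality between the increments of a credit and those of a bounded monotone sequence. The spectral and contraction methods also give a geometric rate and show that the limit is independent of $p_0$. The theorem asserts neither of these facts, and our proof does not need them. Like the original theorem, our result concerns the deterministic credits $p_t^k$ and makes no claim about convergence of the random credits $\pi_t^k$.

## A Appendix: Proof of the Convergence Theorem

Vectors are rows, their components are marked by superscripts, and inequalities between them are componentwise. Define the matrix $Q$ by $Q_{mk}=R_{mk}\alpha_k$. Then (2) says that the probability vectors $p_t$ satisfy

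$$p_tQ=\lambda_t\,p_{t+1}, \tag{A.1}$$

where $\lambda_t>0$ is the sum of the components of $p_tQ$.

**Lemma 2** *If all entries of $Q$ are positive, then every sequence $p_t^k$ converges.*

**Proof** Let $\delta>0$ be the smallest entry of $Q$, and let $c_t$ be the largest number such that

$$p_tQ\ge c_t\,p_t .$$

Adding the components gives $c_t\le\lambda_t$, so $c_t$ never exceeds the largest row sum of $Q$.

Fix $k$ and $t$, and put $r=p_{t+1}-(c_t/\lambda_t)\,p_t$. We have $r\ge0$ by the definition of $c_t$, and $r^k\ge p_{t+1}^k-p_t^k$ because $c_t\le\lambda_t$. Every component of $rQ$ is at least $\delta r^k$, and every component of $p_{t+1}$ is at most one. Hence, using (A.1),

$$p_{t+1}Q-c_t\,p_{t+1}=rQ\ \ge\ \delta r^k\,p_{t+1}. \tag{A.2}$$

By the maximality of $c_{t+1}$,

$$c_{t+1}-c_t\ \ge\ \delta r^k\ \ge\ \delta\max\{0,\ p_{t+1}^k-p_t^k\}. \tag{A.3}$$

Thus the sequences $c_t$ and $c_t-\delta p_t^k$ are both nondecreasing. They are bounded above, so they converge, and so does their difference $\delta p_t^k$. ∎

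**Proof of Theorem 1** By **(A1)** and Lemma 2, $p_t$ tends to a probability vector $p$. Passing to the limit in (A.1) gives $pQ=\lambda p$, where $\lambda$ is the sum of the components of $pQ$. Since $pQ$ is positive, so is $p$.

Let $p^m$ be any largest component of $p$. By **(A2)**, the $n$-th and the $m$-th components of $\lambda p=pQ$ give

$$\lambda p^n\ge p^nR_{nn}\alpha_n\ge p^n(1-\epsilon)\alpha_n,\qquad
\lambda p^m\le p^m\sum_kR_{km}\alpha_m\le p^m(1+K\epsilon)\alpha_m .$$

Therefore $(1-\epsilon)\alpha_n\le\lambda\le(1+K\epsilon)\alpha_m$, and **(A3)** forces $m=n$. So $p^n$ is the only largest component. ∎

**Remark** Suppose that **(A1)** is replaced by $R^d>0$ for some $d\geq 1$. Then $Q^d>0$, and we let $\delta$ be its smallest entry. Scaling all the $\alpha_k$ by one constant does not change (2), so we may assume $\alpha_k\le1$, and hence $c_t\le\lambda_t\le1$.

By (A.1), $p_{t+1}Q^{d-1}=\mu\,p_{t+d}$ for some $\mu\in(0,1]$. With $r$ as above, (A.2) becomes

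$$p_{t+d}Q-c_t\,p_{t+d}=\mu^{-1}rQ^d\ \ge\ \delta r^k\,p_{t+d}.$$

It follows that $c_{t+d}-c_t\ge\delta r^k$. This is (A.3) for the bounded sequence $c_t+\dots+c_{t+d-1}$ in place of $c_t$, so $p_t$ converges as before. The limit is positive because $\lambda^dp=pQ^d$, and the rest of the proof is unchanged.
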